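\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle_{\cC}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
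\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Exact Error Exponent and Strong Converse for\\ Soft Covering of Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much randomness is needed to imitate a mixture of quantum channels, if the tester may choose an entangled input after reading the codebook? We study this soft covering problem for finite ensembles of finite-dimensional channels. We prove that the one-shot bound of Cheng and Gao for states holds for channels in the diamond norm, up to an order-dependent constant and a power of the logarithm of the input dimension. For random i.i.d.\ codebooks over channels that are not all equal, we obtain the exact error exponent at every positive rate. It is a single-letter expression in the sandwiched R\'enyi information, maximized over inputs. We also determine the least rate of arbitrary codebooks, with an exponential strong converse. For a mixed-unitary channel this rate is the maximal entropy exchange. These rate thresholds are unchanged if the tester queries the channels adaptively. The random coding exponent can change: for suitable ensembles, adaptivity divides it by a factor arbitrarily close to two, and it never divides it by more.
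\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a device with a hidden classical setting $x\in\cX$, which in setting $x$ acts as a quantum channel $\cN^x$ from $A$ to $B$. Throughout, alphabets are finite and quantum systems are finite-dimensional. If the setting has distribution $p$, the device acts as the mixture $\cN^p:=\sum_xp(x)\cN^x$. To save randomness, one may instead pick the setting uniformly from a public codebook $\cC=(x(1),\dots,x(M))$, which gives the channel
\[
\cN^{\cC}:=\frac1M\sum_{m=1}^M\cN^{x(m)}.
\]
A tester tries to tell the two apart by sending in part of an entangled state $\psi_{FA}$. For codewords drawn independently from $p$, her expected advantage is
\begin{equation}\label{eq:metric}
\frac12\,\E_\cC\big\|\cN^\cC-\cN^p\big\|_\diamond
=\frac12\,\E_\cC\,\sup_{\psi}\big\|\big(\id_F\otimes(\cN^\cC-\cN^p)\big)(\psi)\big\|_1 .
\end{equation}

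When $A$ is trivial, this is the soft covering problem for states, a basic tool in secrecy, identification and simulation \cite{Wyn75,HV93,AW02}. Cheng and Gao \cite{CG} bounded its error in terms of the sandwiched R\'enyi information. Cheng, Gao, Li and Qiu \cite{CGLQ} recently proved that the resulting exponent is exact, extending the classical theorem of Yagli and Cuff \cite{YC19}. These results describe a passive observer. They apply to \eqref{eq:metric} only after the supremum is moved outside the expectation, that is, only to a tester who commits to her input before seeing the codebook. An eavesdropper who probes a transmitter is under no such obligation. We determine what she gains by knowing the code.

Firstly, let $I^*_\alpha(p,\cN)$ and $I(p,\cN)$ be the sandwiched R\'enyi information and the mutual information between $X$ and $FB$, each maximized over $\psi$. We prove the one-shot bound (Theorem~\ref{theo:oneshot})
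\begin{equation}\label{eq:intro1}
\frac12\,\E_\cC\big\|\cN^\cC-\cN^p\big\|_\diamond\le\frac{c}{2-\alpha}
\left(\frac{(1+\log d_A)\,\e^{I_\alpha^*(p,\cN)}}{M}\right)^{\frac{\alpha-1}{\alpha}},\qquad\alpha\in(1,2),
\end{equation}
where $c$ is universal and $d_A=\dim A$. Apart from the constant, knowledge of the codebook thus costs $\log(1+\log d_A)$ nats. Some cost of this order is unavoidable.

Now draw $\lfloor\e^{nR}\rfloor$ codewords from $p^{\otimes n}$, let a word $x^n$ act as $\cN^{x_1}\otimes\dots\otimes\cN^{x_n}$, and write $\varepsilon_n(R)$ for the error \eqref{eq:metric}. If the channels in the support of $p$ are not all equal, then for every $R>0$ (Theorem~\ref{theo:exact}),
\begin{equation}\label{eq:intro2}
\lim_{n\to\infty}-\frac1n\log\varepsilon_n(R)=\sE(R):=\max_{\alpha\in[1,2]}\frac{\alpha-1}{\alpha}\big(R-I^*_\alpha(p,\cN)\big).
\end{equation}
No regularization is needed, and $\sE(R)>0$ exactly when $R>I(p,\cN)$.

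Secondly, we allow the tester to query the $n$ channels one after another, with arbitrary quantum operations in between. Let $\varepsilon_n^{\ad}(R)$ be the resulting error. From a covering lemma for general interactive processes (Theorem~\ref{theo:comb}) and an explicit attack, we obtain (Proposition~\ref{prop:adaptive} and Theorem~\ref{theo:half})
\begin{equation}\label{eq:intro3}
\begin{dcases}
\liminf_{n\to\infty}-\tfrac1n\log\varepsilon_n^{\ad}(R)\ge\tfrac12\,\sE(R),&\text{for every ensemble and every }R>0,\\
\limsup_{n\to\infty}-\tfrac1n\log\varepsilon_n^{\ad}(R)\le\big(\tfrac12+\eta\big)\sE(R),&\text{for some ensemble and }R\text{ with }\sE(R)>0,
\end{dcases}
\end{equation}
where $\eta>0$ is arbitrary. Neither adaptivity nor knowledge of the codebook changes the exponent on its own. Together they can nearly halve it, although they cannot move the threshold.

Finally, we consider arbitrary codebooks and a target $\cT$ in the convex hull of the $\cN^x$. The least rate at which $\cT^{\otimes n}$ can be imitated is
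\[
\min_{q:\,\cN^q=\cT}I(q,\cN),
\]
for parallel and adaptive testers alike, and the exponential strong converse holds (Theorem~\ref{theo:rate}). In particular, the randomness per use needed to implement a mixed-unitary channel by unitaries is its maximal entropy exchange (Corollary~\ref{coro:unitary}).

These results can be compared with the usual ways of handling a worst-case input. The operator Chernoff bound \cite{AW02}, applied to Choi operators, gives a threshold in terms of the max-relative entropy. A union bound over a net of inputs requires a rate above $2\log d_A$. The postselection technique \cite{CKR09} needs a permutation symmetry that a codebook does not have. The channel approximations of \cite{HLSW04,LW24} concern inputs without a reference system, and the fully quantum covering lemmas of \cite{APW,HP} approximate a single output state. The randomness needed to simulate a classical channel was studied by Steinberg and Verd\'u \cite{SV94}. Closest in spirit to our interactive lemma is the privacy trade-off of Jain, Radhakrishnan and Sen \cite{JRS09} for the index function, which loses a constant factor in the leaked information.

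Our proofs split each dilation into a bounded part and a rare part, in a way that works for all inputs at once. For channels we combine these splittings over all scales, and for interactive processes we compare them between consecutive rounds. The converse halves of Theorems~\ref{theo:exact} and~\ref{theo:rate} reduce, by minimax arguments, to the theorems for states in \cite{CGLQ} and \cite{HCG}.

Section~\ref{sec:notation} sets up the information quantities. Section~\ref{sec:ach} proves \eqref{eq:intro1} and \eqref{eq:intro2}, and Section~\ref{sec:adaptive} proves \eqref{eq:intro3}. Section~\ref{sec:sc} treats arbitrary codebooks, and Section~\ref{sec:conclusions} lists what remains open. The Appendix proves the additivity that we use.

\section{Notation and Information Quantities}\label{sec:notation}

Logarithms are natural, $\|\cdot\|_\alpha$ is the Schatten norm, and $\|\cdot\|$ is the operator norm. Negative and complex powers of a positive operator are taken on its support. The letter $c$ denotes a universal constant that may change from line to line. Once a prior $p$ is fixed, we discard the letters with $p(x)=0$. For a family of operators $f=(f^x)_x$ and a codebook $\cC$, which may contain repetitions, we write
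\[
\E f:=\sum_xp(x)f^x,\qquad\av{f}:=\frac1M\sum_{m=1}^Mf^{x(m)},\qquad\Theta(f):=\av f-\E f .
\]
Products of families and inequalities between them are understood letter by letter. We often use
\begin{equation}\label{eq:two}
(Y\pm Z)(Y\pm Z)^*\le2YY^*+2ZZ^*.
\end{equation}

For an order $\alpha>1$ we always put $s:=(\alpha-1)/\alpha$. The \emph{sandwiched R\'enyi information} $I_\alpha^*(X{\,:\,}B)_\rho$ of an ensemble of states $\{p(x),\rho^x_B\}$ is defined by
\begin{equation}\label{eq:beta}
\beta(\rho):=\e^{sI_\alpha^*(X:B)_\rho}:=\inf_\sigma\Big(\E\big\|\sigma^{-s/2}\rho\,\sigma^{-s/2}\big\|_\alpha^\alpha\Big)^{1/\alpha}.
\end{equation}
Here $\sigma$ runs over the states whose support contains that of every $\rho^x$. Invertible states give the same infimum. Equivalently, $I^*_\alpha=\inf_\sigma D_\alpha^*(\rho_{XB}\|p\otimes\sigma)$, where $D^*_\alpha$ is the sandwiched divergence \cite{MDS13,WWY14}. This divergence obeys data processing \cite{Bei13} and increases with $\alpha$ to the max-relative entropy. The quantity $I^*_\alpha$ decreases to the mutual information $I_1^*:=I(X{\,:\,}B)_\rho$ as $\alpha\downarrow1$, and $\alpha\mapsto(\alpha-1)I^*_\alpha$ is convex and continuous on $[1,\infty)$ \cite{HT16}. In particular $\beta(\rho)\ge1$.

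An \emph{$r$-round process} consists of isometries $W_i:E_{i-1}\otimes A_i\to B_i\otimes E_i$ for $1\le i\le r$, where $E_0=\mathbb C$ and $E_r$ is discarded. A channel is a one-round process. Put $\cH_i:=A_1\otimes B_1\otimes\dots\otimes A_i\otimes B_i$. Using fixed bases, we identify a vector $V\in\cH_i\otimes E_i$ with an operator $E_i\to\cH_i$, so that $VV^*$ is its marginal on $\cH_i$. For $V\in\cH_{i-1}\otimes E_{i-1}$ define
\begin{equation}\label{eq:link}
\widehat W_iV:=\sum_a\ket a_{A_i}\otimes W_i(V\otimes\ket a),\qquad\text{so that}\qquad
\Tr_{B_i}\big[(\widehat W_iV)(\widehat W_iV)^*\big]=VV^*\otimes\one_{A_i}.
\end{equation}
The \emph{Choi vectors} of the process are $V_0:=1$ and $V_i:=\widehat W_iV_{i-1}$. Its \emph{Choi operator} is $J:=V_rV_r^*$.

A \emph{strategy} prepares each $A_i$ from $B_{i-1}$ and a private memory. We may assume that it acts by isometries. Define the compact convex sets
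\[
\cK_0:=\{1\},\qquad\cK_i:=\{T'\otimes\one_{B_i}\;:\;T'\ge0\text{ on }\cH_{i-1}\otimes A_i,\ \Tr_{A_i}T'\in\cK_{i-1}\}.
\]
Each contains a positive multiple of the identity. By \cite{GW07,CDP09}, every strategy corresponds to some $T\in\cK_r$ such that its final state is $T^{1/2}JT^{1/2}$, up to an isometry on $\supp T$ that does not depend on the process. Every $T\in\cK_r$ arises in this way. The distinguishability of processes is therefore measured by the norm
\[
\|Y\|_{(r)}:=\max_{T\in\cK_r}\big\|T^{1/2}YT^{1/2}\big\|_1
\]
of the difference of their Choi operators. For $r=1$ this is the diamond norm of the difference of the channels. For $n$ channel uses regarded as $n$ rounds we denote it by $\|\cdot\|_\ad$. It dominates the diamond norm, because a parallel query is a particular strategy.

For $Y\ge0$ on $\cH_{i-1}\otimes A_i$, let $|Y|_i:=\max\{\Tr[T'Y]:T'\otimes\one\in\cK_i\}$. This functional is monotone and sublinear. For positive $Y$ on $\cH_i$ and positive $Z$ on $\cH_{i-1}$,
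\begin{equation}\label{eq:causal}
\|Y\|_{(i)}=|\Tr_{B_i}Y|_i,\qquad|Z\otimes\one_{A_i}|_i=\|Z\|_{(i-1)}.
\end{equation}
Together with \eqref{eq:link}, this gives $\|J\|_{(r)}=1$.

For an ensemble $\{p(x),\cN^x\}$ of $r$-round processes, put $\omega_T^x:=T^{1/2}J^xT^{1/2}$ and
\[
I^*_\alpha(p,\cN):=\sup_{T\in\cK_r}I_\alpha^*(X{\,:\,}\cH_r)_{\omega_T},\qquad I(p,\cN):=I_1^*(p,\cN),\qquad\beta(\cN):=\e^{sI_\alpha^*(p,\cN)}.
\]
For channels, $T=\tau\otimes\one_B$ for a state $\tau$ on $A$, and we write $\omega_\tau$. By purification and data processing, the supremum then equals the supremum over all inputs $\psi_{FA}$ used in Section~\ref{sec:intro}.

\begin{lemm}\label{lemm:concave}
For an ensemble of channels, the maps $\tau\mapsto\beta(\omega_\tau)$ and $\tau\mapsto I(X{\,:\,}AB)_{\omega_\tau}$ are concave and upper semicontinuous. Moreover, $I_\alpha^*(p,\cN)$ decreases to $I(p,\cN)$ as $\alpha\downarrow1$.
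\end{lemm}

\begin{proof}
Let $\tau=\sum_j\lambda_j\tau_j$ be a convex combination. The channel on $\supp\tau$ with Kraus operators $\ket j\otimes(\lambda_j\tau_j)^{1/2}\tau^{-1/2}$ maps $\omega^x_\tau$ to $\bigoplus_j\lambda_j\omega^x_{\tau_j}$. The mutual information of this direct sum is the average of the mutual informations. In \eqref{eq:beta} we may pinch $\sigma$ to a direct sum with probability weights $\mu_j$. Hence the value of $\beta$ for the direct sum is
\[
\inf_\mu\Big(\sum_j\mu_j^{1-\alpha}\lambda_j^\alpha\beta(\omega_{\tau_j})^\alpha\Big)^{1/\alpha}=\sum_j\lambda_j\beta(\omega_{\tau_j}).
\]
Data processing now gives concavity. The mutual information is continuous, and $\beta(\omega_\tau)$ is an infimum, over invertible $\sigma$, of continuous functions. The last claim holds because maximization over a compact set commutes with decreasing limits of upper semicontinuous functions.
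\end{proof}

\begin{lemm}[Additivity]\label{lemm:add}
Let $\alpha>1$ and $x^n\sim p^{\otimes n}$. For every strategy that queries the channels $\cN^{x_1},\dots,\cN^{x_n}$, the ensemble of final states has sandwiched R\'enyi information at most $nI_\alpha^*(p,\cN)$.
\end{lemm}

Lemma~\ref{lemm:add} is a form of the chain rule of Fawzi, Kochanowski, Rouz\'e and Van Himbeeck \cite{FKRV}, which builds on \cite{Pis98,DJKR06}. We claim no novelty for it, and give a direct proof in the Appendix.

\section{Achievability}\label{sec:ach}

In the one-shot statements below, $\cC$ consists of $M$ independent samples from $p$.

\begin{theo}[A one-shot bound in the diamond norm]\label{theo:oneshot}
There is a universal constant $c$ such that every ensemble of channels from $A$ to $B$ satisfies, with $\ell:=1+\log d_A$,
\[
\frac12\,\E_\cC\big\|\cN^\cC-\cN^p\big\|_\diamond\le\frac c{2-\alpha}\,\e^{\frac{\alpha-1}\alpha\left(I_\alpha^*(p,\cN)+\log\ell-\log M\right)},\qquad\alpha\in(1,2).
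\]
\end{theo}

The first ingredient is a splitting of the dilations that does not depend on the input. It is an analogue for processes of the smoothing lemma of Datta and Renner \cite{DR09}. Related uniform approximations are used in the proof of the channel Stein lemma in \cite{GJL}.

\begin{lemm}[Uniform splitting]\label{lemm:split}
Consider an ensemble of $r$-round processes with final Choi vectors $V=(V^x)_x$. For every $\alpha>1$ and $L>0$, there are an operator $Q\ge0$ on $\cH_r$ and a decomposition $V^x=G^x+H^x$ such that
\[
GG^*\le LQ,\qquad\E\,HH^*\le Q,\qquad\|Q\|_{(r)}\le\beta(\cN)L^{-s}.
\]
\end{lemm}

\begin{proof}
Let $\cQ$ be the set of all $Q$ for which there exist $Z^x\ge0$ with
\begin{equation}\label{eq:feasible}
J^x\le LQ+Z^x\ \text{ for all }x,\qquad\E Z\le Q .
\end{equation}
It is a convex set of positive operators. It is closed because $Z^x\le Q/p(x)$.

Fix an invertible $T\in\cK_r$ and a number $\beta'>\beta(\cN)$. Choose an invertible state $\sigma$ for which the expression in \eqref{eq:beta}, for the ensemble $\omega_T$, is at most $\beta'$. Put $t:=s\beta'L^{1-s}$ and $z^x:=(\omega_T^x-t\sigma)_+$, and let $\Pi^x$ be the support projection of $z^x$. Set $a:=\E\Tr[\omega_T\Pi]$ and $b:=\E\Tr[\sigma\Pi]$. Data processing under the test $\sum_x\ket x\bra x\otimes\Pi^x$, followed by the tangent line bound for $b\mapsto b^s$ at $1/L$, gives
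\[
a\le\beta'b^s\le\beta'L^{-s}+t(b-1/L).
\]
The operator $q:=t\sigma/L+\E z$ therefore has trace $t/L+a-tb\le\beta'L^{-s}$. Also $\omega_T^x\le Lq+z^x$ and $\E z\le q$, so $T^{-1/2}qT^{-1/2}\in\cQ$. Letting $\beta'\downarrow\beta(\cN)$, we obtain
\[
\inf_{Q\in\cQ}\Tr[TQ]\le\beta(\cN)L^{-s}.
\]
This extends to every $T\in\cK_r$: apply it to $(1-\eta)T+\eta T_0$ with $T_0\in\cK_r$ invertible, and let $\eta\downarrow0$. By Sion's minimax theorem \cite{Sio58}, $\inf_{Q\in\cQ}\|Q\|_{(r)}\le\beta(\cN)L^{-s}$. The infimum is attained since $\cQ$ is closed.

For a minimizer $Q$, \eqref{eq:feasible} says that $V^xV^{x*}\le\Gamma\Gamma^*$, where $\Gamma$ is the row $\big[(LQ)^{1/2}\ \ (Z^x)^{1/2}\big]$. By Douglas' lemma \cite{Dou66}, $V^x$ equals $\Gamma$ times a contraction. Thus $V^x=(LQ)^{1/2}C_1^x+(Z^x)^{1/2}C_2^x$ with $\|C_1^x\|,\|C^x_2\|\le1$. Take these two summands as $G^x$ and $H^x$.
\end{proof}

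The second ingredient is the matrix Bernstein inequality with intrinsic dimension.

\begin{lemm}[{\cite{Min17}, \cite[Corollary 7.3.2]{Tro15}}]\label{lemm:bernstein}
Let $Y=(Y^x)_x$ be matrices of a common size with at most $d$ rows, and let $\ell:=1+\log d$. If $\|Y^x\|\le b$ for all $x$, $\|\E\,YY^*\|\le v$ and $\|\E\,Y^*Y\|\le v$, then
\[
\E_\cC\|\Theta(Y)\|\le c\Big(\sqrt{v\ell/M}+b\ell/M\Big).
\]
\end{lemm}

The cited bound has $\log(1+\Tr\Sigma/\|\Sigma\|)$ in place of $\ell$, where $\Sigma$ is the direct sum of any upper bounds on the two matrix variances of $\Theta(Y)$. For $\Sigma=M^{-1}(v\one\oplus\E\,Y^*Y)$ the ratio is at most $2d$. This is why the number of columns plays no role.

Using Lemma~\ref{lemm:split} at a single scale and discarding $H$ would lose a square root, because of the cross terms $GH^*$. We will show that the cross terms average out over the codebook.

\begin{proof}[Proof of Theorem~\ref{theo:oneshot}]
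Write $\beta:=\beta(\cN)\ge1$ and note that $s<1/2$. The claim is trivial if $M\le\ell$. Otherwise let $K\ge0$ be the integer with $4^K\le M/\ell<4^{K+1}$.

For an operator $P:E\to A\otimes B$, define $P^\sharp:B\otimes E\to A$ by $\bra aP^\sharp\ket{b,e}:=\bra{a,b}P\ket e$. Then
\begin{equation}\label{eq:sharp}
P^\sharp P^{\sharp*}=\Tr_B[PP^*],\qquad(PU)^\sharp=P^\sharp(\one_B\otimes U),\qquad\|P_1P_2^*\|_{(1)}\le\|P_1^\sharp\|\,\|P_2^\sharp\|.
\end{equation}
The first identity gives $\|P^\sharp\|^2=\|PP^*\|_{(1)}$, and the inequality then follows from Cauchy--Schwarz. In particular $\|(V^x)^\sharp\|=1$.

\smallskip\noindent\emph{Step 1: a telescoping sum.}
For $0\le k\le K$, apply Lemma~\ref{lemm:split} with $L=4^k$ to obtain $G_k,H_k,Q_k$. Put
\[
\delta_k:=\beta4^{-ks},\qquad t_k:=4^k\delta_k\ge1 .
\]
Set also $G_{-1}:=0$, $H_{-1}:=V$ and $Q_{-1}:=\E J$. Then $\|Q_k\|_{(1)}\le\delta_k$ and $\|Q_{k-1}\|_{(1)}\le2\delta_k$ for $0\le k\le K$. Define
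\[
D_k:=G_k-G_{k-1}=H_{k-1}-H_k,\qquad P_k:=H_{k-1}+H_k,\qquad S_k:=2(Q_{k-1}+Q_k).
\]
The Hermitian part of $D_kP_k^*$ is $H_{k-1}H_{k-1}^*-H_kH_k^*$. Summing over $k$ gives
\begin{equation}\label{eq:telescope}
\|\Theta(J)\|_{(1)}\le\sum_{k=0}^K\|\Theta(D_kP_k^*)\|_{(1)}+\|\Theta(H_KH_K^*)\|_{(1)}.
\end{equation}
By \eqref{eq:two} and the two expressions for $D_k$,
\begin{equation}\label{eq:dominate}
D_kD_k^*\le4^kS_k,\qquad\E\,D_kD_k^*\le S_k,\qquad\E\,P_kP_k^*\le S_k,\qquad\|S_k\|_{(1)}\le6\delta_k .
\end{equation}
Both $\|G_k^\sharp\|^2$ and $\|G_{k-1}^\sharp\|^2$ are at most $t_k$. Since $P_k=2V-G_{k-1}-G_k$, every letter satisfies
\begin{equation}\label{eq:Pbound}
\|P_k^\sharp\|\le2+2\sqrt{t_k}\le4\sqrt{t_k}.
\end{equation}

\smallskip\noindent\emph{Step 2: the terms of the sum.}
Fix $k$ and let $U:=S_k^{-1/2}D_k$. By \eqref{eq:dominate}, we have $D_k=S_k^{1/2}U$, $\|U^x\|\le2^k$ and $\E\,UU^*\le\one$. Put
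\[
Y:=(P_kU^*)^\sharp=P_k^\sharp(\one_B\otimes U^*).
\]
The operator $S_k$ does not depend on $x$, so $\Theta(D_kP_k^*)=S_k^{1/2}\,\Theta(P_kU^*)^*$. By \eqref{eq:sharp},
\[
\|\Theta(D_kP_k^*)\|_{(1)}\le\sqrt{6\delta_k}\,\|\Theta(Y)\|.
\]
The key point is that both variances of $Y$ are of order $t_k$. For one we bound $U$ pointwise and average $P_k$. For the other we bound $P_k$ pointwise, by \eqref{eq:Pbound}, and average $U$:
\begin{align*}
\E\,YY^*&\le4^k\,\Tr_B[\E\,P_kP_k^*]\le6t_k\one,\\
\E\,Y^*Y&\le16t_k\,(\one_B\otimes\E\,UU^*)\le16t_k\one .
\end{align*}
Furthermore, $Y^x$ has $d_A$ rows and $\|Y^x\|\le4\cdot2^k\sqrt{t_k}\le4\sqrt{t_kM/\ell}$. Lemma~\ref{lemm:bernstein} gives $\E_\cC\|\Theta(Y)\|\le c\sqrt{t_k\ell/M}$. Hence
\begin{equation}\label{eq:sum}
\sum_{k=0}^K\E_\cC\|\Theta(D_kP_k^*)\|_{(1)}\le c\beta\sqrt{\frac\ell M}\sum_{k=0}^K4^{k(\frac12-s)}\le\frac{c\beta}{1-4^{s-\frac12}}\Big(\frac\ell M\Big)^s .
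\end{equation}
The denominator is at least $\frac12-s\ge(2-\alpha)/4$.

\smallskip\noindent\emph{Step 3: the remainder.}
Now let $Y:=\Tr_B[H_KH_K^*]$, so that $\|\E Y\|\le\delta_K$. By positivity,
\[
\|\Theta(H_KH_K^*)\|_{(1)}\le\|\av Y\|+\|\E Y\|\le2\delta_K+\|\Theta(Y)\|.
\]
Since $H_K=V-G_K$, we have $\|Y^x\|\le(1+\sqrt{t_K})^2\le4\delta_KM/\ell$. It follows that $\|\E\,Y^2\|\le4\delta_K^2M/\ell$. By Lemma~\ref{lemm:bernstein}, the remainder has expectation at most $c\delta_K\le2c\beta(\ell/M)^s$. Combining this with \eqref{eq:telescope} and \eqref{eq:sum} proves the theorem.
\end{proof}

\begin{remark}
The dependence on $d_A$ cannot be removed. Let $x$ be uniform on $\{1,\dots,N\}$, and let $A$ have a basis indexed by the subsets of this set. Let $\cN^x$ measure the subset and report whether it contains $x$. Then $\omega_\tau^x\le\tau\otimes\one_B$, so $I_\alpha^*(p,\cN)\le\log2$. However, a tester who submits the set of codewords has advantage at least $1-M/N=1-M/\log_2d_A$.
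\end{remark}

\subsection{Random I.I.D.\ Codebook}
Recall $\varepsilon_n(R)$ and $\sE(R)$ from \eqref{eq:intro2}.

\begin{theo}[Exact error exponent]\label{theo:exact}
For every ensemble of channels, $R>0$, $n\ge1$ and $\alpha\in(1,2)$,
\begin{equation}\label{eq:nshot}
\varepsilon_n(R)\le\frac{c\sqrt{1+n\log d_A}}{2-\alpha}\;\e^{-n\frac{\alpha-1}\alpha\left(R-I_\alpha^*(p,\cN)\right)}.
\end{equation}
If the channels in the support of $p$ are not all equal, then
\[
\lim_{n\to\infty}-\frac1n\log\varepsilon_n(R)=\sE(R),
\]
and this exponent is attained by an i.i.d.\ input that does not depend on the codebook. Moreover, $\sE(R)>0$ if and only if $R>I(p,\cN)$.
\end{theo}

For the converse we use the following result for states \cite[Theorem 12]{CGLQ}. If the states $\rho^x$ in the support of $p$ are not all equal and $R>0$, then a random i.i.d.\ codebook $\cC$ of size $\lfloor\e^{nR}\rfloor$ satisfies
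\begin{equation}\label{eq:CGLQ}
\lim_{n\to\infty}-\frac1n\log\E_\cC\big\|\rho^\cC-(\E\rho)^{\otimes n}\big\|_1=\max_{\alpha\in[1,2]}\frac{\alpha-1}\alpha\big(R-I_\alpha^*(X{\,:\,}B)_\rho\big),
\end{equation}
where $\rho^\cC$ is the average of $\rho^{x_1}\otimes\dots\otimes\rho^{x_n}$ over the codewords.

\begin{proof}[Proof of Theorem~\ref{theo:exact}]
The bound \eqref{eq:nshot} follows from Theorem~\ref{theo:oneshot} and Lemma~\ref{lemm:add}. The criterion for positivity follows from Lemma~\ref{lemm:concave}.

For $s\in[0,\frac12]$ put $\varphi(s,\tau):=sI^*_{1/(1-s)}(X{\,:\,}AB)_{\omega_\tau}$. Writing $\Lambda(\alpha):=(\alpha-1)I^*_\alpha(X{\,:\,}AB)_{\omega_\tau}$, we have $\varphi=(1-s)\Lambda(\frac1{1-s})$. So $\varphi$ is convex and continuous in $s$. The function $s\mapsto\sup_\tau\varphi(s,\tau)$ is finite, convex and lower semicontinuous on an interval, and hence continuous. Therefore \eqref{eq:nshot} yields $\liminf_n-\frac1n\log\varepsilon_n(R)\ge\sE(R)$.

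By Lemma~\ref{lemm:concave}, $\varphi=\log\beta(\omega_\tau)$ is concave and upper semicontinuous in $\tau$. Sion's theorem provides a state $\tau^\star$ with
\[
\max_{s\in[0,1/2]}\big(sR-\varphi(s,\tau^\star)\big)=\max_{s\in[0,1/2]}\min_\tau\big(sR-\varphi(s,\tau)\big)=\sE(R).
\]
Since the channels are not all equal, $I(p,\cN)>0$ and so $\sE(R)<R/2$. Consequently the states $\omega^x_{\tau^\star}$ are not all equal. Testing with $n$ copies of the corresponding input and applying \eqref{eq:CGLQ} gives $\limsup_n-\frac1n\log\varepsilon_n(R)\le\sE(R)$.
\end{proof}

\section{Adaptive Testers}\label{sec:adaptive}

For $r>1$, the quantity $\|PP^*\|_{(r)}^{1/2}$ is no longer the operator norm of a reshaped matrix, and Step~2 above is unavailable. The following bound has a square root that Theorem~\ref{theo:oneshot} does not have. Section~\ref{sec:half} shows that it is necessary.

\begin{theo}[A one-shot bound for interactive processes]\label{theo:comb}
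There is a universal constant $c$ such that every ensemble of $r$-round processes satisfies, with $\ell:=1+\log\dim\cH_r$,
\[
\frac12\,\E_\cC\big\|\av J-\E J\big\|_{(r)}\le c\,r\,\e^{\frac{\alpha-1}{2\alpha}\left(I_\alpha^*(p,\cN)+\log\ell-\log M\right)},\qquad\alpha>1 .
\]
\end{theo}

The part $H$ in Lemma~\ref{lemm:split} is small on average over $p$ for every strategy. We must rule out a strategy, tailored to the codebook, that makes it large on the codewords. We do so one round at a time.

\begin{proof}
Put $L:=M/\ell$ and $\delta:=\beta(\cN)L^{-s}$. We may assume $r\sqrt\delta\le1$. Then $L\ge1$ and $L\delta\ge1$.

The first $i$ rounds form an ensemble whose information is at most $I_\alpha^*(p,\cN)$, since a strategy can ignore the later rounds. Apply Lemma~\ref{lemm:split} to each of these ensembles separately. For $1\le i\le r$ this gives
\begin{equation}\label{eq:rounds}
V_i=G_i+H_i,\qquad G_iG_i^*\le LQ_i,\qquad\E\,H_iH_i^*\le Q_i,\qquad\|Q_i\|_{(i)}\le\delta .
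\end{equation}
The same holds for $i=0$ with $G_0:=1$, $H_0:=0$ and $Q_0:=\delta$.

\smallskip\noindent\emph{Step 1: the rare part.}
For a family $P$ of vectors in $\cH_i\otimes E_i$, let $\nu_i(P):=\|\av{PP^*}\|_{(i)}^{1/2}$. This is a supremum of Hilbertian seminorms, so it is a seminorm. By \eqref{eq:link} and \eqref{eq:causal}, $\nu_i(\widehat W_iH_{i-1})=\nu_{i-1}(H_{i-1})$. Since $V_i=\widehat W_iV_{i-1}$, the increment
\[
\Delta_i:=H_i-\widehat W_iH_{i-1}=\widehat W_iG_{i-1}-G_i
\]
has two expressions. The first one gives $\nu_r(H_r)\le\sum_{i=1}^r\nu_i(\Delta_i)$.

Fix $i$, and put $Z:=\Tr_{B_i}[\Delta_i\Delta_i^*]$ and $S:=2(Q_{i-1}\otimes\one_{A_i}+\Tr_{B_i}Q_i)$. Then $|S|_i\le4\delta$. By \eqref{eq:two}, \eqref{eq:link} and \eqref{eq:rounds}, the first expression for $\Delta_i$ gives $\E Z\le S$, and the second gives $Z\le LS$. So $Y:=S^{-1/2}ZS^{-1/2}$ satisfies $0\le Y\le L\one$ and $\E\,Y^2\le L\one$. Lemma~\ref{lemm:bernstein} shows that $\E_\cC\|\Theta(Y)\|\le c$. As $\av Z\le(1+\|\Theta(Y)\|)S$, we find
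\[
\E_\cC\,\nu_i(\Delta_i)^2=\E_\cC\,|\av Z|_i\le c\delta .
\]
Minkowski's inequality now gives
\begin{equation}\label{eq:rare}
\big(\E_\cC\,\nu_r(H_r)^2\big)^{1/2}\le c\,r\sqrt\delta .
\end{equation}

From here on we drop the subscript $r$. Since $J-GG^*=VH^*+HG^*$ and $\nu(V)=1$, Cauchy--Schwarz yields
\[
\|\av{J-GG^*}\|_{(r)}\le\nu(H)\big(2+\nu(H)\big).
\]
The same argument with $\E$ in place of the codebook average gives $\|\E(J-GG^*)\|_{(r)}\le3\sqrt\delta$. By \eqref{eq:rare} and $r\sqrt\delta\le1$, we conclude that $\E_\cC\|\Theta(J-GG^*)\|_{(r)}\le c\,r\sqrt\delta$.

\smallskip\noindent\emph{Step 2: the bounded part.}
Now let $S:=2(\E J+Q/\delta)$. Then $\|S\|_{(r)}\le4$ and $GG^*\le L\delta S$. Also $\E\,GG^*\le2\E J+2Q\le S$. Thus $Y:=S^{-1/2}GG^*S^{-1/2}$ satisfies $0\le Y\le L\delta\one$ and $\E\,Y^2\le L\delta\one$. By H\"older's inequality and Lemma~\ref{lemm:bernstein},
\[
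\E_\cC\|\Theta(GG^*)\|_{(r)}\le\|S\|_{(r)}\,\E_\cC\|\Theta(Y)\|\le c\sqrt\delta .
\]
Adding the two estimates proves the theorem.
\end{proof}

\subsection{Random I.I.D.\ Codebook}
Let $\varepsilon_n^\ad(R):=\frac12\E_\cC\|\cN^\cC-(\cN^p)^{\otimes n}\|_\ad$, where $\cC$ is a random i.i.d.\ codebook of size $\lfloor\e^{nR}\rfloor$.

\begin{prop}[Achievability against adaptive testers]\label{prop:adaptive}
For every ensemble of channels, $R>0$ and $n\ge1$,
\[
\varepsilon_n^\ad(R)\le c\,n\sqrt{1+n\log(d_Ad_B)}\;\e^{-\frac n2\sup_{\alpha>1}\frac{\alpha-1}\alpha\left(R-I_\alpha^*(p,\cN)\right)}.
\]
The exponent is at least $\sE(R)/2$, and it is positive if and only if $R>I(p,\cN)$.
\end{prop}

\begin{proof}
Apply Theorem~\ref{theo:comb} with $r=n$, and use Lemmas~\ref{lemm:add} and~\ref{lemm:concave}.
\end{proof}

\begin{remark}
An adaptive strategy chosen independently of the codebook cannot lower the exponent below $\sE(R)$. This follows from Lemma~\ref{lemm:add} and Theorem~\ref{theo:oneshot} with $d_A=1$, or \cite[Theorem 1]{CG}, applied to its final states.
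\end{remark}

The usual wiretap construction now gives secrecy against an eavesdropper who probes the transmitter.

\begin{coro}
Suppose that each transmitted letter $x$ grants an eavesdropper one use of $\cN^x$, and delivers to the receiver a state $\rho_Y^x$ that she cannot affect. If $0<R_0<I(X{\,:\,}Y)_\rho-I(p,\cN)$, there are public codes with randomized encoders and $\lceil\e^{nR_0}\rceil$ messages with the following property. Uniformly over the messages, both the decoding error and the adaptive distance between the eavesdropper's process and $(\cN^p)^{\otimes n}$ tend to zero.
\end{coro}

\begin{proof}
Choose $R$ with $I(p,\cN)<R<I(X{\,:\,}Y)_\rho-R_0$. Give each of $2\lceil\e^{nR_0}\rceil$ messages an independent random i.i.d.\ codebook of rate $R$, and encode a message by a uniformly chosen word of its codebook. The sum of the two errors, averaged over messages and codebooks, vanishes by the random coding theorem \cite{Hol98,SW97} and Proposition~\ref{prop:adaptive}. Fix codebooks that do at least as well as the average, and keep the better half of the messages.
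\end{proof}

\subsection{The Factor One Half Is Sharp}\label{sec:half}

\begin{theo}\label{theo:half}
For every $\eta>0$ there are an ensemble of channels and a rate $R$ with $\sE(R)>0$ such that
\[
\limsup_{n\to\infty}-\frac1n\log\varepsilon_n^\ad(R)\le\Big(\frac12+\eta\Big)\sE(R).
\]
It suffices for the tester to query the channels in two batches.
\end{theo}

In our example, the first batch identifies the codeword with a small probability $\pi_n$. The tester then uses the codebook and the second batch to erase the identity of the codeword coherently. This lets her observe the amplitude $\sqrt{\pi_n}$ by interference.

\begin{proof}
Fix an integer $N\ge9$ and $\gamma\in(0,\frac14)$. Put $R:=\frac34\log N$, and choose an integer $N'$ with $\gamma\log N'>2R$. Let $x=(u,v)$ be uniform on $\{1,\dots,N\}\times\{1,\dots,N'\}$. The input $A$ has orthonormal basis $\ket{\mathrm{idle}},\ket{\mathrm{emit}},\ket1,\dots,\ket{N'}$. The output $B$ has orthonormal basis $\ket{\mathrm{idle}},\ket{\mathrm{yes}},\ket{\mathrm{no}},\ket0,\ket1,\dots,\ket N$. The channel $\cN^x$ has the dilation $W^x:A\to B\otimes E$ given by
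\begin{align*}
\ket{\mathrm{idle}}&\mapsto\ket{\mathrm{idle}}\ket0,&\ket{\mathrm{emit}}&\mapsto\tfrac1{\sqrt2}(\ket0+\ket u)\ket0,\\
\ket v&\mapsto\ket{\mathrm{yes}}\ket0,&\ket w&\mapsto\ket{\mathrm{no}}\ket w\qquad(1\le w\le N',\ w\ne v).
\end{align*}
Write $\mathsf d(\lambda):=\log2+\lambda\log\lambda+(1-\lambda)\log(1-\lambda)$.

\smallskip\noindent\emph{Step 1: a lower bound on $\sE(R)$.}
Let $\sigma_B$ be the diagonal state with weight $\frac1{2N}$ on each of $\ket1,\dots,\ket N$ and weight $\frac18$ on each of the other four basis vectors. The operator $W^{x*}(\sigma_B^{-s}\otimes\one)W^x$ is diagonal, with entries at most $\kappa:=8^s(1+N^s)/2$. For any $\tau$ and $x$, the operator $\tilde\omega:=\sigma_B^{-s/2}\omega_\tau^x\sigma_B^{-s/2}$ therefore satisfies $\Tr_B\tilde\omega\le\kappa\tau$. Its marginal on $B$ has rank at most five, so
\[
\tilde\omega\le5\,(\Tr_B\tilde\omega)\otimes\one_B\le5\kappa\,\tau\otimes\one_B .
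\]
As $D_\alpha^*$ is at most the max-relative entropy,
\[
\big\|\tau^{-s/2}\tilde\omega\,\tau^{-s/2}\big\|_\alpha\le(\Tr\tilde\omega)^{1-s}(5\kappa)^s\le5^s\kappa .
\]
Taking $\sigma=\tau\otimes\sigma_B$ in \eqref{eq:beta} gives $\beta(\cN)\le40^s(1+N^s)/2$. With $s=\log3/\log N\le\frac12$, we obtain, for any $N'$,
\begin{equation}\label{eq:example}
\sE(R)\ge\tfrac34\log3-\log2-s\log40=\mathsf d(\tfrac34)-\frac{\log3\,\log40}{\log N}.
\end{equation}

\smallskip\noindent\emph{Step 2: the attack.}
Put $n_2:=\lceil\gamma n\rceil$, $n_1:=n-n_2$ and $k:=\lceil\frac34n+\sqrt n\,\rceil$. For large $n$ we have $k\le n_1$. Given a word $x^n$, let $\mathbf u$ be the string of its first $n_1$ $u$-components, and let $\mathbf v$ be the string of its last $n_2$ $v$-components. For $S\subseteq\{1,\dots,n_1\}$, let $\mathbf u_S$ be $\mathbf u$ with the entries outside $S$ replaced by $0$. Write $\mathbf u(m),\mathbf v(m)$ for the strings of the $m$-th codeword.

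Call a pair $(m,S)$ with $|S|=k$ \emph{good} if $\mathbf u(m)_S\ne\mathbf u(m')_S$ for all $m'\ne m$. Each pair is good with probability at least $1-MN^{-k}\ge1-N^{-\sqrt n}$. The strings $\mathbf v(m)$ are all distinct with probability at least $1-M^2(N')^{-n_2}=1-o(1)$. On this event, define a map $B^{\otimes n_1}\to F\otimes A^{\otimes n_2}$ on basis vectors by
\[
\ket{\mathbf u(m)_S}\mapsto\ket S\ket{\mathbf v(m)}\quad\text{for good }(m,S),\qquad
\ket y\mapsto\ket{\bot,y}\ket{\mathrm{idle}}^{\otimes n_2}\quad\text{for all other }y .
\]
Here the vectors $\ket S$ and $\ket{\bot,y}$ are orthonormal in $F$. Distinct basis vectors have orthogonal images, so the map is an isometry.

The tester sends $(\ket{\mathrm{idle}}^{\otimes n_1}+\ket{\mathrm{emit}}^{\otimes n_1})/\sqrt2$ into the first $n_1$ channels. She receives
\[
\frac1{\sqrt2}\Big(\ket{\mathrm{idle}}^{\otimes n_1}+2^{-n_1/2}\sum_S\ket{\mathbf u_S}\Big),
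\]
applies the isometry, and sends $A^{\otimes n_2}$ into the remaining channels. She then measures the observable $O:=\ket a\bra b+\ket b\bra a$, which has norm one, where
\[
\ket a:=\ket{\bot,\mathrm{idle}^{n_1}}\ket{\mathrm{idle}}^{\otimes n_2},\qquad
\ket b:=\binom{n_1}k^{-1/2}\sum_{|S|=k}\ket S\ket{\mathrm{yes}}^{\otimes n_2}.
\]

Let $\pi_n:=2^{-n_1}\binom{n_1}k$. Let $g(x^n)$ be the fraction of $k$-sets $S$ for which $(\mathbf u_S,\mathbf v)=(\mathbf u(m)_S,\mathbf v(m))$ for some $m$ with $(m,S)$ good. If $\ket\Psi$ is the final pure state, including the environments, then
\[
\langle a|\Psi\rangle=\tfrac1{\sqrt2}\ket0^{\otimes n},\qquad\langle b|\Psi\rangle=\tfrac1{\sqrt2}\sqrt{\pi_n}\,g(x^n)\ket0^{\otimes n}.
\]
So $O$ has mean $\sqrt{\pi_n}\,g(x^n)$. Under $p^{\otimes n}$, the mean of $g$ is at most $M(N')^{-n_2}=o(1)$. Over the codewords, the mean of $g$ is at least the fraction of good pairs. Hence $\varepsilon_n^\ad(R)\ge(\frac12-o(1))\sqrt{\pi_n}$, and
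\[
\limsup_{n\to\infty}-\frac1n\log\varepsilon_n^\ad(R)\le\frac{1-\gamma}2\,\mathsf d\Big(\frac3{4(1-\gamma)}\Big).
\]
The right-hand side tends to $\frac12\mathsf d(\frac34)>0$ as $\gamma\downarrow0$. By \eqref{eq:example}, the claim follows for small $\gamma$ and large $N$.
\end{proof}

\section{Strong Converse}\label{sec:sc}

We now allow arbitrary codebooks. Fix a finite family of channels $(\cN^x)_{x\in\cX}$ and a target $\cT$ in its convex hull. Define
\[
R^\star:=\min_{q:\,\cN^q=\cT}I(q,\cN).
\]

\begin{theo}[Optimal rate and exponential strong converse]\label{theo:rate}
Let $R>0$, and consider codebooks $\cC_n$ of $\lfloor\e^{nR}\rfloor$ words in $\cX^n$.
\begin{enumerate}
\item If $R>R^\star$, there are codebooks for which $\frac12\|\cN^{\cC_n}-\cT^{\otimes n}\|_\ad$ tends to $0$ exponentially fast.
\item If $R<R^\star$, then for all codebooks $\frac12\|\cN^{\cC_n}-\cT^{\otimes n}\|_\diamond$ tends to $1$ exponentially fast.
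\end{enumerate}
Since $\|\cdot\|_\diamond\le\|\cdot\|_\ad$, both statements hold in both norms.
\end{theo}

\begin{proof}
The first part is Proposition~\ref{prop:adaptive} for a minimizing $q$.

For the second part, consider the mutual information
\[
f(q,\tau):=H\Big(\sum_xq(x)\omega_\tau^x\Big)-\sum_xq(x)H(\omega_\tau^x),
\]
where $H$ is the von Neumann entropy. It is jointly continuous, and it is concave in $\tau$ by Lemma~\ref{lemm:concave}. On the polytope $\mathcal P:=\{q:\cN^q=\cT\}$ its first term does not depend on $q$, so it is affine in $q$ there. Hence $R^\star=\max_\tau\min_{q\in\mathcal P}f(q,\tau)$. By continuity, some invertible $\tau$ has $\min_{q\in\mathcal P}f(q,\tau)>R$.

Let $\bar\omega$ be the output of $\cT$ for this input. Because $\tau$ is invertible, $\sum_xq(x)\omega_\tau^x=\bar\omega$ holds exactly when $q\in\mathcal P$. We now use the strong converse for states of Hayashi, Cheng and Gao \cite[Theorem 2]{HCG}: if $R$ is below the least mutual information among all input distributions of a classical-quantum channel with average output $\bar\omega$, then the trace distance between $\bar\omega^{\otimes n}$ and the output of the best codebook of size $\lfloor\e^{nR}\rfloor$ tends to $1$ exponentially. Applied to $x\mapsto\omega_\tau^x$, this gives the claim.
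\end{proof}

The \emph{maximal entropy exchange} of $\cT$ is $H_{\mathrm{ex}}(\cT):=\max_\psi H\big((\id\otimes\cT)(\psi)\big)$, the maximum being over pure states \cite{Sch96}. It is a standard lower bound on the entropy of the weights in any mixed-unitary decomposition of $\cT$. The next result shows that it is achieved asymptotically.

\begin{coro}[Randomness cost of a mixed-unitary channel]\label{coro:unitary}
Let $\cT$ be a mixture of unitary channels. If $R>H_{\mathrm{ex}}(\cT)$, then some uniform mixture of $\lfloor\e^{nR}\rfloor$ product unitaries approximates $\cT^{\otimes n}$ with exponentially small adaptive error. If $R<H_{\mathrm{ex}}(\cT)$, then every mixture of at most $\e^{nR}$ unitaries on $A^{\otimes n}$ has diamond error tending to $1$ exponentially, even if the unitaries are not products and the weights are not uniform.
\end{coro}

\begin{proof}
Fix a finite decomposition of $\cT$ into unitary channels. The states $\omega_\tau^x$ are pure, so $R^\star=H_{\mathrm{ex}}(\cT)$, and Theorem~\ref{theo:rate} gives the first claim. For the second, use the input $\psi^{\otimes n}$ with $\psi$ a maximizer. The output of the mixture has rank at most $\e^{nR}$. By typicality, every projection of this rank has exponentially small weight in $((\id\otimes\cT)(\psi))^{\otimes n}$.
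\end{proof}

\section{Conclusions}\label{sec:conclusions}

For finite ensembles of finite-dimensional channels, soft covering survives an active tester who knows the codebook. The optimal rate has a single-letter formula and obeys the strong converse. In the diamond norm, the exponent of a random i.i.d.\ codebook equals that obtained by the best fixed i.i.d.\ probe. An adaptive tester can lower this exponent by a factor of at most two, and the constant two cannot be improved.

We have not determined the adaptive exponent of a general ensemble. Theorem~\ref{theo:half} suggests that it depends on how well the channels can erase information as well as on how much they reveal. We also leave open, for channels, the exact strong converse exponent, the error exponent of optimal codebooks, and the exponent of constant composition codebooks.

\section*{Appendix: Additivity via Complex Interpolation}

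We prove Lemma~\ref{lemm:add}. The operations of a strategy do not increase $\beta$. By induction, it is enough to show the following. If $\rho=(\rho^u_{FA})_u$ is an ensemble of states, $x\sim p$ is independent of $u$, and $\xi^{ux}:=(\id\otimes\cN^x)(\rho^u)$, then
\begin{equation}\label{eq:chain}
\beta(\xi)\le\beta(\rho)\,\beta(\cN).\tag{A.1}
\end{equation}

We first recall the fixed-point equation of \cite{HT16}. Let $\cG:=\supp\E\rho$. By data processing, the infimum in \eqref{eq:beta} may be restricted to states on $\cG$. The objective diverges as $\sigma$ becomes singular on $\cG$, so there is a minimizer $\sigma$ that is invertible on $\cG$. In the variable $\zeta=\sigma^{-s}$, it minimizes $\E\Tr(\rho^{1/2}\zeta\rho^{1/2})^\alpha$ subject to $\Tr\zeta^{-1/s}=1$. The Lagrange condition says that $\E\,\rho^{1/2}(\rho^{1/2}\zeta\rho^{1/2})^{\alpha-1}\rho^{1/2}$ is proportional to $\zeta^{-1-1/s}$. Conjugating by $\zeta^{1/2}$ and comparing traces gives
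\begin{equation}\label{eq:fixed}
\E\big(\sigma^{-s/2}\rho\,\sigma^{-s/2}\big)^\alpha=\beta(\rho)^\alpha\sigma .\tag{A.2}
\end{equation}

Write $\sigma=\sum_j\sigma_j\ket j\bra j$, and let $\cG'$ be a copy of $\cG$. Put $\ket\psi:=\sum_j\sqrt{\sigma_j}\ket j_{\cG'}\ket j_{FA}$ and $\omega^x:=(\id\otimes\cN^x)(\psi)$. Then $\beta(\omega)\le\beta(\cN)$. Let $\sigma'$ be the minimizer for the ensemble $\omega$. On $\cG\otimes\supp\sigma'$ define
\[
\theta:=\sigma\otimes\sigma',\qquad C^{ux}:=\theta^{-s/2}(\rho^u\otimes\omega^x)\theta^{-s/2}.
\]
By \eqref{eq:fixed} and independence, $\E\,C^\alpha=b^\alpha\theta$, where $b:=\beta(\rho)\beta(\omega)$.

Let $\ket\Phi:=\sum_j\ket j_\cG\ket j_{\cG'}$. For every operator $Y$ on $\cG$ we have $\bra\Phi Y\otimes\psi\ket\Phi=\sigma^{1/2}Y\sigma^{1/2}$. Take $Y=\sigma^{-1/2}\rho^u\sigma^{-1/2}$ and apply $\cN^x$. Since $s+\frac1\alpha=1$, we get
\[
\xi^{ux}=\Gamma^*\theta^{-\frac1{2\alpha}}C^{ux}\theta^{-\frac1{2\alpha}}\Gamma,\qquad
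\Gamma:=(\one_\cG\otimes\sigma'^{1/2})(\ket\Phi\otimes\one_{FB}).
\]
Both $\mu:=\Gamma^*\Gamma=\Tr_{\cG'}\sigma'$ and $\nu:=\Gamma\Gamma^*$ are states, and $\supp\xi^{ux}\subseteq\supp\mu$. Use $\mu$ as the trial state in \eqref{eq:beta}. The polar decomposition of $\Gamma$ then gives
\[
\beta(\xi)^\alpha\le\E\big\|\nu^{\frac1{2\alpha}}\theta^{-\frac1{2\alpha}}C\,\theta^{-\frac1{2\alpha}}\nu^{\frac1{2\alpha}}\big\|_\alpha^\alpha=\E\|h(1/\alpha)\|_{2\alpha}^{2\alpha},\qquad h(z):=\nu^{z/2}\theta^{-z/2}C^{\alpha z/2}.
\]
The function $h$ is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. On $\operatorname{Re}z=0$ its values are contractions. On $\operatorname{Re}z=1$,
\[
\E\|h(z)\|_2^2=\Tr\big[\nu\,\theta^{-z/2}(\E\,C^\alpha)\,\theta^{-\bar z/2}\big]=b^\alpha .
\]
The noncommutative $L_p$ spaces of the trace $\E\Tr$ satisfy $[L_\infty,L_2]_{1/\alpha}=L_{2\alpha}$ isometrically \cite{Pis98}. The three-lines theorem therefore yields
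\[
\big(\E\|h(1/\alpha)\|_{2\alpha}^{2\alpha}\big)^{\frac1{2\alpha}}\le(b^{\alpha/2})^{1/\alpha}.
\]
Thus $\beta(\xi)\le b$, which proves \eqref{eq:chain}. \qed

\end{document}
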